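\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\m}{p_{\min}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\Expt}[1]{\mathbf{E}_t\!\left[#1\right]}
\newcommand{\GA}{G_{\mathrm{Exp4.P}}}

\title{A Short Proof of the Exp4.P Regret Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Beygelzimer, Langford, Li, Reyzin and Schapire
that \texttt{Exp4.P}, run for $T$ rounds with $K$ actions and $N$ experts,
has regret at most $6\sqrt{KT\ln(N/\delta)}$ with probability $1-\delta$.

Earlier proofs of bounds of this kind expand the weight update to second
order and must then control a random remainder. We show that the
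algorithm's uniform exploration cancels this remainder, on every round and
for every action, by the inequality $1-x\le e^{-x}$. What is left is a
telescoping sum and one exponential moment bound. The proof applies to the
original algorithm with its original parameters. It lowers the constant
from $6$ to $4.5$ and removes the assumption that one expert is uniform.
\end{abstract}

\section{INTRODUCTION}

A learner that sees only the rewards of its own actions has to estimate
the others. The usual estimate divides an observed reward by the
probability of observing it, so it is occasionally very large. These large
values average out in a bound on expected regret. They are the main
obstacle to a bound that holds with high probability.

In the contextual bandit problem, the learner picks one of $K$ actions on
each of $T$ rounds and competes with the best of $N$ experts. Beygelzimer
et al.~\cite{BLLRS11} overcame the obstacle in this setting with the
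algorithm \texttt{Exp4.P}. Their main result (Theorem~2 there) says that if
$\ln(N/\delta)\le KT$ and some expert always recommends the uniform
distribution, then the regret is at most $6\sqrt{KT\ln(N/\delta)}$ with
probability at least $1-\delta$.

This paper gives a simpler, self-contained proof of that theorem, in
Sections~\ref{s:general} and~\ref{s:main}. The new step is
Theorem~\ref{thm:step}, a bound on the growth of exponential weights that
has no second-order term. Section~\ref{s:tuning}, which the main proof
does not use, obtains the constant $2\sqrt2$ by retuning the parameters.

\smallskip\noindent
{\bf Related work:}\quad
Auer et al.~\cite{ACFS02} introduced \texttt{Exp4} for bandits with expert
advice, and \texttt{Exp3.P} for high probability bounds without experts.
From their analysis we keep the standard device of tracking the logarithm
of the total weight.

Cesa-Bianchi and Lugosi~\cite[Section~6.8]{CL06} and Bubeck and
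Cesa-Bianchi~\cite[Chapter~3]{BC12} streamlined the analysis of
\texttt{Exp3.P}. They fold the confidence bonus into the reward estimate
and bound its exponential moment directly, so that no Freedman-type
inequality has to be stated. Our Lemma~\ref{lem:conf} is their argument,
with a better constant and a convexity step to pass from actions to
experts. We claim no novelty for it.

The simplest earlier proof we know of a high probability bound with expert
advice is that of Neu~\cite{Neu15}. It concerns a different algorithm,
\texttt{Exp4-IX}, built on the implicit exploration estimates of Koc\'ak
et al.~\cite{KNVM14}. It needs no uniform expert and has leading constant
$2\sqrt2$. Offsetting an unwanted term by a negative one is a familiar
theme in bandit analysis; see, for example, Lee et al.~\cite{LLWZ20}, who
create negative terms by increasing the learning rate. We do not know of an
earlier use of the particular cancellation in Theorem~\ref{thm:step}.

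\smallskip\noindent
{\bf Approaches to the Second-Order Term}

All of the analyses in \cite{ACFS02,BLLRS11,BC12,CL06,Neu15} bound the
exponential in the weight update by a quadratic. After the weighted second
moments have been estimated, a multiple of
\[
  S=\text{the sum of the estimates of all $K$ actions over all $T$ rounds}
\]
remains in the regret bound. This quantity is random and can be much larger
than $KT$. It has been handled in two ways.

{\bf Approach 1}: Bound $S$ by $K$ times the largest estimated return, and
solve the resulting inequality for that return
\cite{ACFS02,BLLRS11,BC12,CL06}. With expert advice, this is the step that
requires a uniform expert.

{\bf Approach 2}: Change the estimates so that $S$ has a light upper tail.
Then apply concentration twice, once to the comparator and once to $S$,
dividing the failure probability between the two \cite{Neu15}.

Neither is needed for \texttt{Exp4.P}. The algorithm samples from
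$p_j=(1-\gamma)q_j+\m$, where $\qq$ is the weighted average of the advice
and $\gamma=K\m$. For a vector of estimates $\tilde\rr$, the
\emph{first}-order term of the expansion is therefore proportional to
\[
  (1-\gamma)\,\qq\cdot\tilde\rr=\pp\cdot\tilde\rr-\m\sum_j\tilde r_j .
\]
Summed over rounds, the last term is $-\m S$. It is discarded in
Inequalities~1 and~2 of~\cite{BLLRS11}, yet it is large enough to pay for
all the higher-order terms. If it is kept, there is no reason to expand the
update at all, and $S$ never enters the proof.

\section{PROBLEM SETTING AND NOTATION}

Experts are indexed by $i\in\{1,\ldots,N\}$ and actions by
$j\in\{1,\ldots,K\}$. At the start of round $t$, an adversary who knows
the entire past fixes a reward vector $\rr(t)\in[0,1]^K$ and advice
$\bxi^1(t),\ldots,\bxi^N(t)$, each a probability vector over the actions.
The learner is shown the advice, draws an action $j_t$, and is told only
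$r_{j_t}(t)$. The returns of a learner $A$ and of the experts are
\[
  G_A=\sum_{t=1}^T r_{j_t}(t),\qquad
  G_i=\sum_{t=1}^T\bxi^i(t)\cdot\rr(t),\qquad
  G_{\max}=\max_i G_i .
\]
They all lie in $[0,T]$, and the \emph{regret} is $G_{\max}-G_A$. We write
$\mathbf{E}_t$ for expectation over the draw of $j_t$, conditional on all
that precedes it, including $\rr(t)$ and the advice of round $t$.
Throughout, $\delta\in(0,1)$.

\section{A GENERAL RESULT FOR EXPONENTIAL WEIGHTS}\label{s:general}

The following deterministic inequality takes the place of the second-order
analysis.

\begin{thm}\label{thm:step}
Let $\qq$ be a probability vector, let $\m\in[0,1/K]$ and $\gamma=K\m$, and
put $p_j=(1-\gamma)q_j+\m$. If $x_j\ge0$ and $p_jx_j\le\m$ for all $j$,
then
\[
  (1-\gamma)\ln\sum_j q_je^{x_j}\;\le\;\sum_j p_jx_j .
\]
\end{thm}

\begin{proof}
By hypothesis, $(1-\gamma)q_j=p_j-\m\le p_j(1-x_j)$ and $e^{x_j}-1\ge0$.
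Hence
\[
  (1-\gamma)\ln\sum_j q_je^{x_j}
  \;\le\;\sum_j(1-\gamma)q_j\,(e^{x_j}-1)
  \;\le\;\sum_j p_j(1-x_j)(e^{x_j}-1)
  \;\le\;\sum_j p_jx_j ,
\]
where the first step is $\ln z\le z-1$ and the last is $(1-x)e^x\le1$.
\end{proof}

\section{THE HIGH PROBABILITY BOUND}\label{s:main}

\begin{algorithm}[t]
\caption{Exp4.P \cite{BLLRS11}}\label{a:exp4p}
\textbf{parameters:} $\m\in[0,1/K]$, learning rate $\eta$, bonus $\beta$;
write $\gamma=K\m$.

\textbf{initialization:} $w_i(1)=1$ for every expert $i$.

\textbf{for} $t=1,\ldots,T$:
\begin{enumerate}
\item Observe the advice. With $W_t=\sum_i w_i(t)$, let
\[
  q_j(t)=\sum_i\frac{w_i(t)}{W_t}\,\xi^i_j(t),\qquad
  p_j(t)=(1-\gamma)q_j(t)+\m .
\]
\item Draw $j_t$ from $\pp(t)$ and observe $r_{j_t}(t)$.
\item For every action $j$, let
\[
  \hat r_j(t)=\frac{r_j(t)\,\mathbf{1}[j=j_t]}{p_j(t)},\qquad
  \tilde r_j(t)=\hat r_j(t)+\frac{\beta}{p_j(t)} .
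\]
\item For every expert $i$, let
$w_i(t+1)=w_i(t)\exp\bigl(\eta\,\bxi^i(t)\cdot\tilde\rr(t)\bigr)$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{a:exp4p} with the parameters
\begin{equation}\label{eq:params}
  \m=\sqrt{\frac{\ln N}{KT}},\qquad
  \eta=\frac{\m}{2},\qquad
  \beta=\sqrt{\frac{\ln(N/\delta)}{KT}}
\end{equation}
is exactly Algorithm~1 of~\cite{BLLRS11}, where the quantity
$\bxi^i(t)\cdot\tilde\rr(t)$ is written as $\hat y_i(t)+\beta\hat v_i(t)$.
The next statement therefore contains the main theorem of that paper.

\begin{thm}\label{thm:main}
Let $\ln(N/\delta)\le KT$. For any set of $N$ experts, \texttt{Exp4.P} with
the parameters~\eqref{eq:params} satisfies, with probability at least
$1-\delta$,
\[
  G_{\max}-\GA\;\le\;3\sqrt{KT\ln N}+\tfrac32\sqrt{KT\ln(N/\delta)}
  \;\le\;4.5\sqrt{KT\ln(N/\delta)} .
\]
\end{thm}

If \eqref{eq:params} gives $\m>1/K$, the bound exceeds $T$ and holds for
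every learner, so we assume $\m\le1/K$. We also assume $N\ge2$, so that all
three parameters are positive.\footnote{If $N=1$, then $\m=0$ and
$\pp(t)=\bxi^1(t)$. Omit actions of probability zero from all sums.
Lemma~\ref{lem:conf} is unchanged, and
$\tilde G_1=\sum_t\pp(t)\cdot\tilde\rr(t)\le\GA+\beta KT$ by the definition
of $\tilde\rr(t)$. These two facts give the stated bound.}
We compare both returns with the optimistic estimate
\[
  \tilde G_i=\sum_{t=1}^T\bxi^i(t)\cdot\tilde\rr(t).
\]
One lemma shows that $\tilde G_i$ is unlikely to fall far below $G_i$, and
another that the learner always earns nearly $\tilde G_i$. Both allow
arbitrary positive parameters with $\m\le1/K$. Within a single round we
drop the argument $t$.

\begin{lem}\label{lem:conf}
With probability at least $1-\delta$, every expert $i$ has
$\displaystyle \tilde G_i\ge G_i-\frac{\ln(N/\delta)}{2\beta}$.
\end{lem}

\begin{proof}
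We have $\Expt{\hat r_j}=r_j$ and $\mathbf{E}_t[\hat r_j^2]\le1/p_j$. Since
$e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\[
  \Expt{e^{-2\beta\hat r_j}}
  \le 1-2\beta r_j+\frac{2\beta^2}{p_j}
  \le e^{-2\beta(r_j-\beta/p_j)} .
\]
Equivalently, $\mathbf{E}_t[e^{2\beta(r_j-\tilde r_j)}]\le1$ for each $j$,
and so $\mathbf{E}_t[e^{2\beta\,\bxi^i\cdot(\rr-\tilde\rr)}]\le1$ by
convexity. Applying this for $t=T,\ldots,1$ gives
$\mathbf{E}[e^{2\beta(G_i-\tilde G_i)}]\le1$. By Markov's inequality,
$\sum_i e^{2\beta(G_i-\tilde G_i)}\le N/\delta$ with probability at least
$1-\delta$, and then each term is at most $N/\delta$.
\end{proof}

\begin{lem}\label{lem:path}
If $\eta(1+\beta)\le\m$, then on every run and for every expert $i$,
\[
  \GA\;\ge\;(1-\gamma)\left(\tilde G_i-\frac{\ln N}{\eta}\right)-\beta KT .
\]
\end{lem}

\begin{proof}
By convexity,
\[
  \frac{W_{t+1}}{W_t}
  =\sum_i\frac{w_i}{W_t}\,e^{\eta\,\bxi^i\cdot\tilde\rr}
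  \le\sum_i\frac{w_i}{W_t}\sum_j\xi^i_j\,e^{\eta\tilde r_j}
  =\sum_j q_je^{\eta\tilde r_j}.
\]
Since $p_j\tilde r_j=r_j\mathbf{1}[j=j_t]+\beta\le1+\beta$,
Theorem~\ref{thm:step} applies with $x_j=\eta\tilde r_j$ and yields
\[
  (1-\gamma)\ln\frac{W_{t+1}}{W_t}\le\eta\,(r_{j_t}+\beta K).
\]
Sum over $t$, and use $W_1=N$ and
$W_{T+1}\ge w_i(T+1)=e^{\eta\tilde G_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis says that $\beta\le1$, so $\eta(1+\beta)\le\m$. Apply the
two lemmas to the best expert. As $G_{\max}\le T$, with probability at
least $1-\delta$,
\begin{equation}\label{eq:master}
  G_{\max}-\GA\;\le\;\gamma T+\beta KT
  +(1-\gamma)\left(\frac{\ln N}{\eta}+\frac{\ln(N/\delta)}{2\beta}\right).
\end{equation}
Finally, $1-\gamma\le1$, and the parameters~\eqref{eq:params} give
\[
  \gamma T+\frac{\ln N}{\eta}=3\sqrt{KT\ln N},\qquad
  \beta KT+\frac{\ln(N/\delta)}{2\beta}=\tfrac32\sqrt{KT\ln(N/\delta)}.
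  \qedhere
\]
\end{proof}

The argument uses the fact that $\m$ is \emph{added} to every probability.
We make no claim about the variant in Section~6 of~\cite{BLLRS11}, which
only raises small probabilities to $\m$ and is not part of the main theorem
there.

\section{AN IMPROVED TUNING OF EXP4.P}\label{s:tuning}

With other parameters, the same proof reaches the leading constant
$2\sqrt2$ that Neu~\cite{Neu15} obtained for \texttt{Exp4-IX}. The tuning
below depends on $\delta$, which his need not.

\begin{thm}\label{thm:tuned}
Let $N\ge2$, and run Algorithm~\ref{a:exp4p} with
\[
  \eta=\sqrt{\frac{2\ln N}{KT}},\qquad
  \beta=\sqrt{\frac{\ln(N/\delta)}{2KT}},\qquad
  \m=\min\left\{\frac{\eta(1+\beta)}{2},\,\frac1K\right\}.
\]
Then, with probability at least $1-\delta$,
\[
  G_{\max}-\GA\;\le\;\sqrt{2KT\ln N}+\sqrt{2KT\ln(N/\delta)} .
\]
\end{thm}

\begin{proof}
The claimed bound equals $KT(\eta+2\beta)$, and we may assume it is less
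than $T$. Then $\eta<1/K$ and $\beta<1$, so $\m=\eta(1+\beta)/2$.

For $x\ge0$,
\[
  \left(1-\frac x2\right)(e^x-1)
  =x-\sum_{n\ge3}\frac{n-2}{2\,n!}\,x^n\le x .
\]
(With $z=e^x-1$, this is the inequality $z/(1+z/2)\le\ln(1+z)$ used for
concentration in~\cite{Neu15}.) Replacing $1-x_j$ by $1-x_j/2$ in the proof
of Theorem~\ref{thm:step} shows that its hypothesis can be weakened to
$p_jx_j\le2\m$. So Lemma~\ref{lem:path}, and with it \eqref{eq:master},
holds whenever $\eta(1+\beta)\le2\m$.

Substituting $\gamma T=KT\eta(1+\beta)/2$, $(\ln N)/\eta=KT\eta/2$ and
$\ln(N/\delta)/(2\beta)=KT\beta$ into \eqref{eq:master} bounds the regret
by
\[
  KT\left(\eta+2\beta+\frac{\eta\beta}{2}
          -\gamma\Bigl(\frac\eta2+\beta\Bigr)\right).
\]
This is at most $KT(\eta+2\beta)$ because $\gamma\ge\eta/2$.
\end{proof}

\end{document}
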